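# STOCHASTIC PROGRAMMING DUALITY: $\mathcal L^\infty$ MULTIPLIERS FROM A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Korf's duality theorem for convex stochastic programs with a decision in $\mathbb R^n$, integrable cost and constraint functions, and almost sure constraints. The theorem asserts that multipliers in $\mathcal L^\infty$ leave no duality gap when the feasible set is nonempty and its recession cone is a subspace, and that an optimal multiplier exists when a certain finite-dimensional value function is also calm from below at $0$. The proof consists of one compactness argument in $\mathbb R^n$, one convexity inequality and one separation of convex sets. It uses no conjugate duality, weak\* compactness, minimax theorem or normal integrands.

**Keywords:** stochastic programming, duality, Lagrange multipliers, direction-free feasibility, calmness

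**AMS Classification:** 46N10, 49N15, 90C15, 90C46

## 1. Introduction

A constraint that must hold almost surely calls for a multiplier that is a random variable. The classical theorems of Rockafellar and Wets [13, 14] obtain duality with such multipliers from bounded constraint sets, or from strict feasibility together with relatively complete recourse. Hedging problems in finance typically satisfy neither hypothesis. Korf [9] showed that a geometric condition modeled on the absence of arbitrage can serve instead. The purpose of this paper is to give a simpler proof of that theorem.

Let $(\Xi,\mathcal F,P)$ be a probability space, and consider the problem

$$
\begin{array}{ll}
\text{minimize} & f(x):=f_{10}(x)+E\{f_{20}(\boldsymbol\xi,x)\}\\
\text{subject to} & x\in C,\quad f_{1i}(x)\le 0,\quad i=1,\dots,m_1,\\
& f_{2i}(\xi,x)\le 0\ \ P\text{-a.s.},\quad i=1,\dots,m_2 .
\end{array}
\tag{$\mathcal P$}
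$$

Throughout, $C\subset\mathbb R^n$ is closed and convex, all the functions $f_{1i}$ and $f_{2i}(\xi,\cdot)$ are finite and convex on $\mathbb R^n$, and all the functions $f_{2i}(\cdot,x)$ are integrable. (For $f_{20}$, integrability is used tacitly in [9]. It cannot be dropped; see the remark in §4.) Write $K$ for the feasible set and $v:=\inf\mathcal P$. The dual problem is

$$
\text{maximize } g(y,z)\ \text{ over } y\in\mathbb R^{m_1}_+,\ z\in\mathcal L^\infty_+(\Xi,\mathcal F,P;\mathbb R^{m_2}),
\tag{$\mathcal D$}
$$

where

$$
g(y,z):=\inf_{x\in C}\Big\{f(x)+\sum_{i=1}^{m_1}y_if_{1i}(x)+\sum_{i=1}^{m_2}E\{z_i(\boldsymbol\xi)f_{2i}(\boldsymbol\xi,x)\}\Big\}.
$$

Restricting this infimum to $K$ gives weak duality, $\sup\mathcal D\le v$.

Following [9], we say that $\mathcal P$ has *direction-free feasibility* if $K\neq\emptyset$ and the recession cone

$$
K^\infty:=\{d\mid a+\lambda d\in K\text{ for all }a\in K,\ \lambda\ge0\}
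$$

is a linear subspace. With $t^+:=\max\{t,0\}$, define for $r\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ the value function

$$
\varphi(r):=\inf\big\{f(x)\ \big|\ x\in C,\ f_{1i}(x)\le r_{1i},\ E\{f_{2j}^+(\boldsymbol\xi,x)\}\le r_{2j}\ \text{ for all } i,j\ge1\big\}.
$$

Such a function is *calm from below at* $0$ if $\varphi(0)$ is finite and, for some $\kappa\ge0$ and $\rho>0$,

$$
\varphi(r)\ge\varphi(0)-\kappa|r|\quad\text{whenever }|r|\le\rho. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm.

**Theorem 1.1** (Korf [9]). *Under direction-free feasibility, $\inf\mathcal P=\sup\mathcal D$. If, in addition, $\varphi$ is calm from below at $0$, the supremum is attained.*

The proof in [9] passes from $\mathcal P$ to a program with finitely many constraints, and from there to a projected program with a new objective and a bounded feasible set. Conjugate duality and subgradient theory are applied to that program. The multipliers are then lifted to $\mathcal L^\infty$ by the interchange theorem for normal integrands, the Banach–Alaoglu theorem and a minimax theorem.

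The proof below stays with $\mathcal P$. Each hypothesis of the theorem gives a lower bound for $f$ at nearly feasible points, and one separation turns either bound into a multiplier. Beyond elementary analysis, only three textbook facts are used.

- **(F1)** A finite convex function on $\mathbb R^n$ is continuous [12, Corollary 10.1.1].
- **(F2)** If $\mathcal O$ and $\mathcal E$ are disjoint nonempty convex subsets of a real normed space and $\mathcal O$ is open, there are a continuous linear functional $\Lambda$ and a number $\gamma$ with $\Lambda<\gamma$ on $\mathcal O$ and $\Lambda\ge\gamma$ on $\mathcal E$ [15, Theorem 3.4(a)].
- **(F3)** Every continuous linear functional on $\mathcal L^1(P)$ has the form $u\mapsto E\{zu\}$ with $z\in\mathcal L^\infty(P)$ [16, Theorem 6.16].

Related theorems have appeared since [9]. Pennanen and Perkkiö [10, Theorem 9] treat multistage problems by dynamic programming and Komlós' theorem, and Dinh, Goberna, López and Volle [5, Corollary 3.2] treat arbitrary families of constraints by conjugate duality. Both impose linearity on the common recession directions of the objective and the constraints, and both conclude that the primal infimum is attained. They therefore do not directly contain Theorem 1.1, which covers, for instance, the minimization of $e^{x_1}$ subject to $|x_2|\le0$. For ordinary convex programs, the Clark–Duffin theorem [6] rules out a gap when the feasible set is nonempty and bounded. Champion [3] and Ernst and Volle [7] give criteria for unbounded feasible sets.

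The individual ideas used here have precedents. Measuring infeasibility by $E\{f_{2i}^+\}$ and factoring out $K^\infty$ are taken from [9]. Lemma 2.1 is [12, Theorem 27.2] modulo a subspace; see also [1]. The convex combination in Lemma 2.2 is a standard device, of the kind used in [11], and deducing the absence of a gap from continuity of the constraint sets is the approach of [3]. Lemma 3.1 is the classical separation argument behind Gale's bounded steepness criterion [8]. For the link between calmness and penalty inequalities, see Clarke [4] and Burke [2]. What this paper contributes is their combination into a direct proof, and each lemma is proved in full.

Section 2 studies nearly feasible points, and §3 constructs the multipliers. Theorem 1.1 is restated and proved in §4. The more detailed form of the theorem in [9, Theorems 6.1 and 6.2], which involves a finite partition of $\Xi$, is deduced in §5.

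## 2. Direction-free feasibility and nearly feasible points

Define the total constraint violation and its level sets by

$$
p(x):=\sum_{i=1}^{m_1}f_{1i}^+(x)+\sum_{i=1}^{m_2}E\{f_{2i}^+(\boldsymbol\xi,x)\},\qquad N_\delta:=\{x\in C\mid p(x)\le\delta\}.
$$

The functions $f$ and $p$ are finite and convex, hence continuous by (F1). Thus each $N_\delta$ is closed and convex, and $\bigcap_{\delta>0}N_\delta=K$. Let $B$ be the closed unit ball of $\mathbb R^n$.

**Lemma 2.1.** *Under direction-free feasibility, for every $\varepsilon>0$ there is a $\delta>0$ with $N_\delta\subset K+\varepsilon B$.*

**Proof.** Let $S:=K^\infty$ and fix $x_0\in K$. For $x\in N_\delta$ and $s\in S$,

$$
x+s=\lim_{t\downarrow0}\,\big[(1-t)x+t(x_0+s/t)\big]\in N_\delta,
$$

because $x_0+s/t\in K\subset N_\delta$. So $N_\delta$, like $K+\varepsilon B$, is invariant under translation by the subspace $S$. If the lemma fails for some $\varepsilon$, we may therefore choose points $x_k\in N_{1/k}\cap S^\perp$ outside $K+\varepsilon B$.

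A cluster point of $(x_k)$ would lie in $K$ and within $\varepsilon$ of some $x_k$, which is impossible. Hence $|x_k|\to\infty$, and along a subsequence $x_k/|x_k|$ tends to a unit vector $d\in S^\perp$. Given $a\in K$ and $\lambda\ge0$, put $t_k:=\lambda/|x_k|$. The points $(1-t_k)a+t_kx_k$ lie in $N_{1/k}$ for large $k$, so their limit $a+\lambda d$ along the subsequence lies in $K$. Thus $d\in S\cap S^\perp=\{0\}$, a contradiction. □

The objective need not be uniformly continuous, since $K$ may be unbounded. Convexity nevertheless gives a uniform lower bound near $K$.

**Lemma 2.2.** *If $v$ is finite, there is a constant $M$ such that $f\ge v-M\varepsilon$ on $K+\varepsilon B$ for every $\varepsilon>0$.*

**Proof.** Fix $x_0\in K$ and let $M:=\max_{x_0+B}f-v$. If $x=a+\varepsilon b$ with $a\in K$ and $b\in B$, then

$$
\frac{x+\varepsilon(x_0-b)}{1+\varepsilon}=\frac{a+\varepsilon x_0}{1+\varepsilon}\in K .
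$$

By convexity, $(1+\varepsilon)v\le f(x)+\varepsilon f(x_0-b)\le f(x)+\varepsilon(v+M)$. □

## 3. Multipliers by separation

Let $U:=\mathbb R^{m_1}\times\mathcal L^1(\Xi,\mathcal F,P;\mathbb R^{m_2})$, with the componentwise almost sure order and the norm $\|u\|:=\sum_i|u_{1i}|+\sum_iE|u_{2i}|$. By (F3), its continuous linear functionals are the pairs $w=(y,z)$ with $y\in\mathbb R^{m_1}$ and $z\in\mathcal L^\infty(\Xi,\mathcal F,P;\mathbb R^{m_2})$, acting by $\langle w,u\rangle=y\cdot u_1+E\{z\cdot u_2\}$.

Let $G(x)\in U$ be the vector of constraint values $f_{1i}(x)$ and $f_{2i}(\cdot,x)$, $i\ge1$. Then

$$
g(w)=\inf_{x\in C}\{f(x)+\langle w,G(x)\rangle\}.
$$

**Lemma 3.1.** *Suppose that $K\ne\emptyset$ and that, for some $\alpha\in\mathbb R$, $\kappa\ge0$ and $\delta>0$,*

$$
f(x)\ge\alpha-\kappa\,p(x)\quad\text{for all }x\in N_\delta. \tag{2}
$$

*Then $g(w)\ge\alpha$ for some $w\ge0$.*

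**Proof.** In $U\times\mathbb R$, consider the nonempty convex sets

$$
\begin{aligned}
\mathcal E&:=\{(u,t)\mid G(x)\le u\text{ and }f(x)\le t\text{ for some }x\in C\},\\
\mathcal O&:=\{(u,t)\mid \|u\|<\delta,\ t<\alpha-\kappa\|u\|\}.
\end{aligned}
$$

They are disjoint by (2), because $G(x)\le u$ implies $p(x)\le\|u\|$. Since $\mathcal O$ is open, (F2) provides $w$, $\lambda$ and $\gamma$ with

$$
\langle w,u\rangle+\lambda t<\gamma\ \text{ on }\mathcal O,\qquad \langle w,u\rangle+\lambda t\ge\gamma\ \text{ on }\mathcal E .
$$

The point $(0,t)$ lies in $\mathcal O$ for $t<\alpha$, and it lies in $\mathcal E$ for all large $t$ because $K\neq\emptyset$. Hence $\lambda>0$, and we rescale so that $\lambda=1$. Letting $t\uparrow\alpha$ gives $\gamma\ge\alpha$.

Adding any nonnegative element of $U$ to $u$ keeps a point $(u,t)$ in $\mathcal E$, so the lower bound on $\mathcal E$ forces $w\ge0$. Finally, $(G(x),f(x))\in\mathcal E$ for every $x\in C$, so $g(w)\ge\gamma\ge\alpha$. □

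## 4. Stochastic programming duality theorems

The two assertions of Theorem 1.1 correspond to two ways of satisfying (2).

**Theorem 4.1.** *Under direction-free feasibility, $\inf\mathcal P=\sup\mathcal D$.*

**Proof.** Feasibility gives $v<\infty$, and weak duality settles the case $v=-\infty$. Let $v$ be finite and $\varepsilon>0$. By Lemmas 2.1 and 2.2, $f\ge v-M\varepsilon$ on some $N_\delta$ with $\delta>0$. Lemma 3.1 with $\kappa=0$ gives $\sup\mathcal D\ge v-M\varepsilon$. Now let $\varepsilon\downarrow0$. □

**Theorem 4.2.** *If $\varphi$ is calm from below at $0$, then $\inf\mathcal P=\max\mathcal D$, with or without direction-free feasibility.*

**Proof.** Since $v=\varphi(0)$ is finite, $K\neq\emptyset$. Take $\kappa$ and $\rho$ from (1). For $x\in N_\rho$, let $r$ be the vector with components $f_{1i}^+(x)$ and $E\{f_{2i}^+(\boldsymbol\xi,x)\}$. Then $|r|\le p(x)\le\rho$, so

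$$
f(x)\ge\varphi(r)\ge v-\kappa\,p(x).
$$

Lemma 3.1 gives $w\ge0$ with $g(w)\ge v$, and $w$ is optimal by weak duality. □

This completes the proof of Theorem 1.1.

**Remark.** In [9], integrability is listed only for the constraint functions, but the proof applies to $f$ a result stated for finite objectives (Theorem 4.5 there). The first assertion of Theorem 1.1 is in fact false if $f$ may take the value $+\infty$. To see this, let $C=\mathbb R^3$, let $\boldsymbol\xi$ be uniform on $(0,1)$, and let $Q$ be the closed convex cone $\{x\mid x_1^2\le x_2x_3,\ x_2,x_3\ge0\}$. Take

$$
f_{10}(x)=x_1,\qquad f_{20}(\xi,x)=\xi^{-1}\operatorname{dist}(x,Q),
$$

with the single constraint function $f_{21}(\xi,x)=|x_3|$. Then $K$ is a plane through the origin, and $f$ equals $x_1$ on $Q$ and $+\infty$ elsewhere, so $\inf\mathcal P=0$. The points $(-k,k^2,1)\in Q$ show that $g\equiv-\infty$.

## 5. The finite-dimensional dual problems

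The finite-dimensional duals that serve as an intermediate step in [9] can now be treated as a consequence.

Let $\mathcal S$ be a finite partition of $\Xi$ into measurable sets of positive probability. Let $H(x)\in\mathbb R^{m_1+m_2|\mathcal S|}$ have the components $f_{1i}(x)$, $i=1,\dots,m_1$, and

$$
F_{2i}^A(x):=\frac1{P(A)}\int_Af_{2i}^+(\xi,x)\,P(d\xi),\qquad i=1,\dots,m_2,\ A\in\mathcal S .
$$

Define

$$
\varphi_{\mathcal S}(r):=\inf\{f(x)\mid x\in C,\ H(x)\le r\},\qquad g_{\mathcal S}(\eta):=\inf_{x\in C}\{f(x)+\eta\cdot H(x)\}.
$$

The problem $\mathcal P_{\mathcal S}$ is the minimization defining $\varphi_{\mathcal S}(0)$, and $\mathcal D_{\mathcal S}$ is the maximization of $g_{\mathcal S}$ over $\eta\ge0$.

**Theorem 5.1.** *For every such partition $\mathcal S$, the following hold.*

(a) *Under direction-free feasibility, $\inf\mathcal P=\inf\mathcal P_{\mathcal S}=\sup\mathcal D_{\mathcal S}=\sup\mathcal D$.*

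(b) *Under direction-free feasibility, if the supremum in $\mathcal D_{\mathcal S}$ is attained, so is the supremum in $\mathcal D$.*

(c) *If $\varphi_{\mathcal S}$ is calm from below at $0$, then $\inf\mathcal P=\max\mathcal D_{\mathcal S}=\max\mathcal D$.*

**Proof.** We have $p=\sum_if_{1i}^++\sum_{i,A}P(A)F_{2i}^A$. Hence $\mathcal P_{\mathcal S}$ has feasible set $K$ and value $v$, and

$$
|H(x)^+|\le c\,p(x),\qquad c:=1/\min_{A\in\mathcal S}P(A). \tag{3}
$$

Also $g_{\mathcal S}(\eta)\le v$ for all $\eta\ge0$, since $H\le0$ on $K$. Given $w=(y,z)\ge0$, let $\eta_w$ have the components $y_i$ and $P(A)\|z_i\|_\infty$. From $E\{z_if_{2i}\}\le\|z_i\|_\infty E\{f_{2i}^+\}$ we get

$$
g(w)\le g_{\mathcal S}(\eta_w)\le\sup\mathcal D_{\mathcal S}\le v. \tag{4}
$$

(a) Combine (4) with Theorem 4.1.

(b) If $v=-\infty$, every $w\ge0$ attains the supremum in $\mathcal D$. Otherwise let $\eta$ solve $\mathcal D_{\mathcal S}$. By (a) and (3), $v\le f+\eta\cdot H\le f+c|\eta|\,p$ on $C$. Apply Lemma 3.1 with $\alpha=v$.

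(c) Here $v=\varphi_{\mathcal S}(0)$ is finite, so $K\ne\emptyset$. Let $\varphi_{\mathcal S}$ satisfy (1) with constants $\kappa$ and $\rho$. For $x\in N_{\rho/c}$, (3) gives

$$
f(x)\ge\varphi_{\mathcal S}(H(x)^+)\ge v-\kappa c\,p(x).
$$

Lemma 3.1 yields $w\ge0$ with $g(w)\ge v$. By (4), $w$ solves $\mathcal D$ and $\eta_w$ solves $\mathcal D_{\mathcal S}$, both with value $v$. □
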